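\documentclass[reqno,11pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathscr X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\fd}{\mathfrak d}

\begin{document}
\title{Graphon Hawkes Processes: Network Recovery without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guarantees for learning the network of a Hawkes process usually require a spectral radius below one. We study when this requirement can be dropped for the graphon Hawkes process of Baars, Laeven and Mandjes, observed along one trajectory on $[0,T]$. We consider primitive graphons and positive baselines on the $d$-dimensional torus, both in a H\"older ball of smoothness $\beta>d/2$. Suppose that the temporal kernel is unknown and lies in a known $L^1$-compact class of uniformly bounded densities with a common bounded support. Then a single estimator recovers the graphon, up to scale, at the $L^2$ rate $T^{-\beta/(2\beta+2d)}$, uniformly over stable, critical and unstable graphons. This rate is minimax optimal in each regime, although an unstable process produces exponentially many events. For a known bounded kernel with $O(t^{-4})$ decay we obtain a dichotomy. The graphon is recovered at the same rate unless the kernel is exponential, in which case, on sufficiently large classes, no estimator is consistent. For exponential kernels the rate is restored on unstable graphons that stay away from criticality and below the Kesten--Stigum threshold by a fixed margin. The estimator matches the covariance of the residuals to that of Poisson noise. We do not address its computational cost.
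\end{abstract}
\maketitle

\section{Introduction}
Event data are often of most interest when they are far from equilibrium. During the growth phase of an epidemic or of an online cascade, one would like to know which locations drive which others. Hawkes processes \cite{Hawkes} are a standard model for such interactions. Baars, Laeven and Mandjes \cite{BLM24} introduced a version on a continuous space $\X$, with conditional intensity density
\begin{equation}\label{model}
\lambda(t,x)=\nu(x)+\int_{[0,t)\times\X}W(x,y)h(t-s)\,N(\dd s,\dd y).
\end{equation}
Here $\nu$ is the baseline, the probability density $h$ is the temporal kernel, and the graphon $W$ is the network. The long-run behavior depends on the spectral radius $\rho$ of the integral operator with kernel $W$. The process is stable if $\rho<1$ and critical if $\rho=1$. If $\rho>1$ it is unstable, and the number of events grows exponentially.

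In \cite{BLM26}, the same authors estimate the model by penalized least squares. They prove error bounds and support recovery for stable processes whose kernel has bounded support. Stability, however, is a property of the network that is being estimated. In this paper we ask whether it is needed.

Three difficulties arise without it. First, there is no stationary regime, so mixing arguments are unavailable. Second, the design degenerates: a few spatial modes grow exponentially, and the information on the rest of the network lies in fluctuations that are exponentially smaller. The number and multiplicities of these modes are unknown. Finally, the error made by truncating a basis expansion is multiplied by exponentially large regressors, so it can no longer be treated as a small bias.

We therefore do not minimize a prediction error. We select a parameter whose residuals have the covariance of Poisson noise, in the spirit of the portmanteau test \cite{BoxPierce}. The main step is a deterministic comparison of any two parameters that pass this test. Filtering the data with their Fredholm determinants removes all growing modes at once, without locating them. What remains is an approximate identity between two spectral densities. We show that this identity determines the graphon in a Lipschitz way if the kernel is known and not exponential, and determines it up to scale if the kernel is unknown with bounded support.

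Nonparametric theory for Hawkes networks has been developed mainly under stability. See \cite{Cai,Hansen} for penalized least squares, \cite{Donnet} for Bayesian methods, \cite{MS} for repeated observations of a spatiotemporal process, and \cite{Link} for the observation time needed for support recovery. Delattre and Fournier \cite{DF} also treat the supercritical case, for one scalar parameter: the edge density of a large random graph. For supercritical branching processes with finitely many types, see \cite{MT}. We know of no earlier published rate for a nonparametric Hawkes network that holds uniformly across the three regimes.

The closest results concern finite-dimensional vector autoregressions. There, least squares is consistent in all regimes if each explosive eigenvalue has geometric multiplicity one \cite{FTM,SR}, and it can be inconsistent otherwise \cite{Nielsen,PM,SR}. With a repeated root, a random direction in the eigenspace behaves like a stationary process. Our counterexample for exponential kernels uses this mechanism together with the classical reflection of roots by Blaschke factors \cite{LR}. Our main positive results hold in infinite dimension and need no condition on multiplicities or spectral gaps.

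We now summarize the contributions. Section~\ref{sec setup} gives the assumptions and the estimator. Section~\ref{sec rates} contains the main results. The estimator attains the rate $T^{-\beta/(2\beta+2d)}$ uniformly over smooth primitive graphons, whatever their spectral radius. This holds for the normalized graphon when the kernel is unknown, with bounded support and in a compact class (Theorem~\ref{thm unknown}). It holds for the graphon itself when the kernel is known, has $O(t^{-4})$ decay and is not exponential (Theorem~\ref{thm known}). Theorem~\ref{thm lower} gives a matching lower bound at a fixed spectral radius. Section~\ref{sec exp} shows that the exponential kernel is a true exception, and relates the failure to the threshold of Kesten and Stigum \cite{KS}. Section~\ref{sec concl} lists limitations and open questions.

\subsection*{Conventions}
A kernel on $\X^2$ also denotes its integral operator, and $\top$ denotes transposition. A function $D$ on $\X$ also denotes the multiplication operator, whose kernel is $\int D(x)\,\delta_x\otimes\delta_x\,\dd x$. The $L^2$ norm is $\|\cdot\|_2$. We write $H^\sigma$ for Sobolev spaces and $C^\beta$ for H\"older spaces, with $C^\beta:=C^{\beta-1,1}$ for integer $\beta$. Functions on $\R_+$ are extended by zero. We put $\check f(t):=f(-t)$, $\LL f(\zeta):=\int e^{-\zeta t}f(t)\,\dd t$ and $\FF f(\omega):=\LL f(i\omega)$. A prime marks a second parameter, never a derivative. Constants $C,c>0$ may change from line to line. Unless a parameter has been fixed, these constants and those in $\asymp$ and $O_\PP$ are uniform over the parameter class and over large $T$.

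\subsection*{Appendices}
Appendix~A contains the moment bounds and the proofs of the two propositions in Section~\ref{sec rates}. Appendix~B contains the proofs of the theorems.

\section{Setup and main assumptions}\label{sec setup}
Let $\X=(\R/\mathbb Z)^d$, with Lebesgue measure. We observe the process \eqref{model} on $[0,T]\times\X$, started from the empty history, and write $N_t:=N([0,t]\times\X)$. Fix $\beta>d/2$, $0<c_0\leq1\leq R$ and $n_0\in\mathbb N$.

\begin{assumption}\label{ass W}
Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\nu\geq c_0$ and $\|\nu\|_{C^\beta}\leq R$;
\item $W\geq0$ and $\|W\|_{C^\beta}\leq R$;
\item the kernel of the operator $W^{n_0}$ is at least $c_0$ everywhere.
\end{enumerate}
We write $\mathcal W$ for the set of graphons satisfying (ii) and (iii).
\end{assumption}

\begin{assumption}\label{ass h}
The kernel $h$ belongs to a known $L^1$-compact set $\mathcal H$ of probability densities on $\R_+$, each bounded by $R(1+t)^{-4}$.
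\end{assumption}

Part (iii) of Assumption~\ref{ass W} is primitivity: every location influences every other within $n_0$ generations. The graphon may be directed and may vanish on large sets. The set $\mathcal W$ is compact in the uniform norm. By Jentzsch's theorem \cite[Chapter~V]{Schaefer}, $\rho=\rho(W)\in[c_0^{1/n_0},R]$ is an algebraically simple eigenvalue of $W$ and of $W^\top$, with positive eigenfunctions. All other eigenvalues have smaller modulus and no positive eigenfunction. In Assumption~\ref{ass h}, the choice $\mathcal H=\{h\}$ means that the kernel is known. Another admissible choice consists of all densities on $[0,b]$ with given bounds on their supremum and total variation.

The estimator has three ingredients. The first is a discount rate,
\begin{equation}\label{ahat}
\hat a:=\frac2T\Big\lfloor\log\frac{1+N_T}{1+N_{T/2}}\Big\rfloor .
\end{equation}

The second is a spatial norm. Fix $\sigma\in(d/2,\beta)$, and set
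\[
M:=T^{1/(2\beta+2d)},\qquad \varepsilon_T:=M^{-\beta}=M^dT^{-1/2}=T^{-\beta/(2\beta+2d)}.
\]
Let $\HH$ be the space $H^{-\sigma}(\X)$ with the norm $\|f\|_M^2:=\sum_{j\in\mathbb Z^d}\min\{1,(M/|j|)^{2\sigma}\}|f_j|^2$, where the $f_j$ are the Fourier coefficients of $f$. We also write $\|\cdot\|_M$ for the norm of the Hilbert tensor product $\HH\otimes\HH$. Since $\sigma>d/2$, and by Jackson's inequality,
\begin{equation}\label{norms}
\|\delta_x\|_M^2\leq CM^d,\qquad \|f\|_2\leq\|f\|_M+CM^{-\beta}\|f\|_{C^\beta}
\end{equation}
for $x\in\X$ and functions $f$ on $\X$ or $\X^2$.

The third is a family of temporal filters. Let $\KK$ be the Hilbert space of absolutely continuous $k:\R_+\to\R$ with $k(0)=0$, $\int k=0$ and
\[
\|k\|_\KK^2:=\int_0^\infty(1+t)^4\big(k(t)^2+(\partial k)(t)^2\big)\,\dd t<\infty .
\]
The condition $\int k=0$ removes the baseline, which we do not estimate.

Let $Y_t^k:=\int_{[0,t)\times\X}k(t-s)\,\delta_x\,N(\dd s,\dd x)$. For a candidate $\theta'=(W',h')$, the filtered residual is $X_t^k(\theta'):=Y_t^k-W'Y_t^{k*h'}$. For $a\geq0$, put $\langle k_1,k_2\rangle_a:=\int e^{-at}k_1k_2\,\dd t$ and
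\[
\Gamma_{\theta'}(k_1,k_2):=\int_0^Te^{-at}X_t^{k_1}(\theta')\otimes X_t^{k_2}(\theta')\,\dd t,\qquad
\widehat D:=\int_{[0,T]\times\X}e^{-at}\,\delta_x\otimes\delta_x\,N(\dd t,\dd x).
\]
The contrast is
\begin{equation}\label{contrast}
\mathcal C(\theta'):=\sup_{\|k_1\|_\KK,\|k_2\|_\KK\leq1}\big\|\Gamma_{\theta'}(k_1,k_2)-\langle k_1,k_2\rangle_a\widehat D\big\|_M .
\end{equation}
We take $a=\hat a$ and let $(\hat W,\hat h)$ be a measurable minimizer of $\mathcal C$ over $\mathcal W\times\mathcal H$. It exists because $\mathcal C$ is continuous on this compact set.

\section{Consistency and optimal rates}\label{sec rates}
The analysis rests on two propositions, proved in Appendix~A. The first says that the true parameter, and hence the minimizer, passes the test.

\begin{proposition}[Residual bounds]\label{prop res}
Grant Assumptions~\ref{ass W}--\ref{ass h}. For every $q>0$ there are $K,T_0$ such that, for $T\geq T_0$ and all parameters, the following holds with probability at least $1-q$. There are a number $V>0$ and a function $D$ on $\X$ such that, with $a=\hat a$,
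\begin{equation}\label{Dbounds}
0\leq a\leq K,\qquad D\geq1/K,\qquad\|D\|_{C^\beta}\leq K,
\end{equation}
and both $\theta'=(W,h)$ and $\theta'=(\hat W,\hat h)$ satisfy
\begin{equation}\label{white}
\big\|V^{-1}\Gamma_{\theta'}(k_1,k_2)-\langle k_1,k_2\rangle_aD\big\|_M\leq K\varepsilon_T\|k_1\|_\KK\|k_2\|_\KK,\qquad k_1,k_2\in\KK .
\end{equation}
\end{proposition}

The second is deterministic. For $\omega\in\R$ let $\zeta:=a/2+i\omega$, and define
\begin{equation}\label{Pi}
z:=\LL h(\zeta),\qquad\Pi:=(I-\bar zW^\top)D^{-1}(I-zW),\qquad\fd(z):={\det}_2(I-zW),
\end{equation}
where $\det_2$ is the Carleman--Fredholm determinant. Define $z',\Pi',\fd'$ in the same way from $(W',h')$, and put $p:=\fd(z)\fd'(z')$.

\begin{proposition}[Elimination]\label{prop elim}
Suppose that \eqref{Dbounds} holds and that two elements $(W,h),(W',h')$ of $\mathcal W\times\mathcal H$ satisfy \eqref{white} for the same finite point pattern. Then, with $\varepsilon=C_K\varepsilon_T$,
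\begin{equation}\label{spec}
\Big\|\int_\R\LL k_1(\zeta)\,\overline{\LL k_2(\zeta)}\;|p|^2\,(\Pi'-\Pi)\,\dd\omega\Big\|_2\leq\varepsilon\|k_1\|_\KK\|k_2\|_\KK,\qquad k_1,k_2\in\KK .
\end{equation}
\end{proposition}

For a stable process, $\Pi$ is proportional to the inverse spectral density. Proposition~\ref{prop elim} shows that $\Pi$ can still be learned when no spectral density exists.

We say that an estimator \emph{attains the rate $\varepsilon_T$ uniformly} if its $L^2$ error $e_T$ satisfies
\[
\lim_{K\to\infty}\limsup_{T\to\infty}\ \sup_{\nu,W,h}\PP(e_T>K\varepsilon_T)=0 .
\]
The model depends on $W$ and $h$ through their product. When $h$ is unknown, we assign the scale to the temporal factor and estimate $W^\circ:=W/\iint W$. We now state the main results.

\begin{theorem}[Unknown kernel]\label{thm unknown}
Grant Assumptions~\ref{ass W}--\ref{ass h}, and suppose that all kernels in $\mathcal H$ vanish outside $[0,b]$. Then $\hat W^\circ$, as an estimator of $W^\circ$, attains the rate $\varepsilon_T$ uniformly over $\nu$, $W\in\mathcal W$ and $h\in\mathcal H$.
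\end{theorem}

\begin{theorem}[Known kernel]\label{thm known}
Grant Assumptions~\ref{ass W}--\ref{ass h} with $\mathcal H=\{h\}$, where $h$ is not an exponential density. Then $\hat W$, as an estimator of $W$, attains the rate $\varepsilon_T$ uniformly over $\nu$ and $W\in\mathcal W$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm lower}
Let $\nu\equiv1$ and $h\in\mathcal H$ be known, and fix $\rho\in(c_0^{1/n_0},R)$. There is $c>0$ such that
\[
\liminf_{T\to\infty}\inf_{\tilde W}\sup_W\PP\big(\|\tilde W-W\|_2\geq c\,\varepsilon_T\big)\geq\tfrac12 .
\]
The infimum is over all estimators. The supremum is over those $W\in\mathcal W$ with $\iint W=\rho$ whose only nonzero eigenvalue is $\rho$.
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm lower} explains why the number of events does not enter the rate. An event carries information about the fine structure of $W$ at most in inverse proportion to the total intensity at its time of occurrence. These reciprocals have expected sum $T$ in every regime.
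\end{remark}

Each basis coefficient of the error is bounded by its $L^2$ norm. This gives sparsistency in the sense of \cite{BLM26}, without stability or an irrepresentable condition.

\begin{corollary}
In the setting of Theorem~\ref{thm unknown}, expand $W^\circ$ in any orthonormal basis of $L^2(\X^2)$. Let $\eta_T/\varepsilon_T\to\infty$, and suppose that every nonzero coefficient exceeds $2\eta_T$ in absolute value. Then, with probability tending to one, a coefficient of $W^\circ$ is nonzero exactly when that of $\hat W^\circ$ exceeds $\eta_T$ in absolute value.
\end{corollary}

\section{Exponential kernels}\label{sec exp}
In this section $h(t)=\vartheta e^{-\vartheta t}$ is known. An eigenvalue $\mu$ of $W$ produces a mode $e^{\vartheta(\mu-1)t}$. For $\rho>1$, the Poisson noise has size $e^{\vartheta(\rho-1)t/2}$. The two balance at the Kesten--Stigum threshold $\operatorname{Re}\mu=(1+\rho)/2$.

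For $\eta\in(0,1)$, let $\mathcal W_\eta$ consist of the $W\in\mathcal W$ such that $\rho\geq1+\eta$ and $\operatorname{Re}\mu\leq(1+\rho)/2-\eta$ for every eigenvalue $\mu\neq\rho$. This set is compact, by continuity of the spectrum of compact operators. Put $\bar N:=\int_{[0,T]\times\X}e^{-at}\delta_x\,N(\dd t,\dd x)$.

\begin{theorem}[Exponential kernels]\label{thm exp}
Let $h$ be an exponential density.
\begin{enumerate}[label=(\roman*)]
\item Grant Assumptions~\ref{ass W}--\ref{ass h}. With $a=\hat a$, a minimizer over $W'\in\mathcal W_\eta$ of
\[
\mathcal C(W',h)+\|\bar N-\LL h(a)W'\bar N\|_M
\]
attains the rate $\varepsilon_T$ uniformly over $\nu$ and $W\in\mathcal W_\eta$.
\item Let $\nu$ be a positive constant. Let $W$ be continuous, positive and symmetric, with $W1=\rho>1$. Suppose that $e_1,e_2$ are orthonormal eigenfunctions with a common eigenvalue $\mu=(1+\rho)/2+\delta$, where $\delta>0$. For $v\in[0,\pi]$, put
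\[
e_{(v)}:=e_1\cos v+e_2\sin v,\qquad W_v:=W-2\delta\,e_{(v)}\otimes e_{(v)},
\]
and suppose that every $W_v$ is positive. Then any estimator that is $L^2$-consistent at $W$ is inconsistent at $W_v$ for almost every $v$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex}
Let $W(x,y)=\rho\sum_{j\in\mathbb Z}\varsigma^{|j|}\cos2\pi j(x_1-y_1)$, with $\varsigma\in(0,1)$. This real-analytic graphon is at least $\rho(1-\varsigma)/(1+\varsigma)$. The functions $\sqrt2\cos2\pi x_1$ and $\sqrt2\sin2\pi x_1$ have eigenvalue $\mu=\rho\varsigma$. Part (ii) applies when $0<4\delta<\rho(1-\varsigma)/(1+\varsigma)$. This can be arranged for every $\rho>1$, with $\mu$ arbitrarily close to the threshold. For $\rho=3$ and $\varsigma=0.7$, we have $\delta=0.1$ and $W_v>1/8$.
\end{example}

Theorem~\ref{thm known}, Theorem~\ref{thm exp}(ii) and Example~\ref{ex} give the following characterization.

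\begin{corollary}[Dichotomy]
Let $c_0\leq1/8$, and let $R$ be large enough that $\mathcal W$ contains the graphons of Example~\ref{ex} with $\rho=3$ and $\varsigma=0.7$. Under Assumptions~\ref{ass W}--\ref{ass h} with known $h$, the following are equivalent: (a) some estimator of $W$ is consistent at every parameter; (b) some estimator attains the rate $\varepsilon_T$ uniformly; (c) $h$ is not exponential.
\end{corollary}

\begin{remark}
The obstruction is not a lack of identifiability. The proof shows that, under $W_v$, the log-likelihood ratio against $W$ grows linearly in $T$. Each $W_v$ can therefore be tested against $W$ with vanishing errors. It is the mixture over $v$ that cannot.
\end{remark}

\section{Concluding remarks}\label{sec concl}
For smooth primitive graphons, stability has no effect on the optimal rate in the settings of Theorems~\ref{thm unknown} and~\ref{thm known}. Several questions remain.
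\begin{itemize}
\item The contrast \eqref{contrast} is not convex, and the estimator uses the constants that define the class. We do not know a fast or adaptive procedure with the same guarantee. Our results thus complement the sparse procedure of \cite{BLM26} and do not replace it.
\item Theorem~\ref{thm unknown} makes no claim about $h$ or the scale of $W$. It also leaves open the case of an unknown kernel with unbounded support.
\item The proofs use the product form $W(x,y)h(t)$ and primitivity. Nonseparable, reducible and nonlinear models are not covered.
\end{itemize}

\section*{Appendix A: Moment bounds and auxiliary technical results}
\subsection*{Growth of the process}
Let $\alpha:=0$ if $\rho\leq1$. Otherwise, let $\alpha>0$ solve $\rho\LL h(\alpha)=1$, so that $\alpha\leq R^2$. Define
\[
\Psi:=\sum_{n\geq1}\rho^nh^{*n},\qquad G(t):=1+\int_0^t\Psi,\qquad\bar G(t):=\int_0^tG,\qquad g(t):=e^{-\alpha t}G(t).
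\]
Let $\tilde N:=N-\lambda\,\dd t\,\dd x$ and $\Lambda_t:=1+\int_{[0,t)}h(t-s)\,\dd N_s$. Note that $\lambda(t,x)\leq R\Lambda_t$.

\begin{lemma}\label{lem growth}
Grant Assumptions~\ref{ass W}--\ref{ass h}. Then:
\begin{enumerate}[label=(\roman*)]
\item $g(s)\leq Cg(t)$ for $s\leq2t$, and $\Psi(s)G(t-s)\leq CG(t)$ for $s\leq t$;
\item $\E\Lambda_t^2\leq CG(t)^2$, and $\E(\int f\,\dd N_t)^2\leq C(\int fG)^2+C\int f^2G$ for deterministic $f\geq0$;
\item $\PP(N_t\leq\bar G(t)/K)\leq e\,(1/K+1/t)^c$ for all $K,t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1}. Suppose that $\rho\geq1$. Then $f:=\rho e^{-\alpha t}h$ is a probability density bounded by $R^2(1+t)^{-4}$. Its renewal measure $U:=\sum_{n\geq0}f^{*n}$ satisfies $U([t,t+1])\leq U([0,1])\leq e^{R^2}$. Hence $f*U\leq C$, that is, $\Psi(t)\leq Ce^{\alpha t}$.

Let $\bar F(t):=\int_t^\infty f$. The identity $\int_{[0,t]}\bar F(t-s)\,U(\dd s)=1$ and the uniform decay of $\bar F$ give a constant $L$ with $U([t-L,t])\geq1/2$ for all $t\geq0$. Therefore
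\[
g(t)=\int_{[0,t]}e^{-\alpha(t-s)}U(\dd s)\asymp1+\min\{t,1/\alpha\}.
\]
If $\rho<1$, then $\Psi\leq C$ by comparison with $\rho=1$, and the renewal function $g=G$ is nondecreasing and subadditive. The first claim of (i) follows in both cases. The second follows from $\Psi(s)G(t-s)\leq Ce^{\alpha t}g(t-s)$.

\emph{Step 2}. Let $W^\top\ell=\rho\ell$, with $\ell>0$ and $\int\ell=1$. Assumption~\ref{ass W} gives $\ell\asymp1$. Put $\nu_\ell:=\int\ell\nu$. Then
\[
\lambda^\ell_t:=\int\ell(x)\lambda(t,x)\,\dd x=\nu_\ell+\rho\int_{[0,t)\times\X}h(t-s)\ell(y)\,N(\dd s,\dd y)\asymp\Lambda_t .
\]
Solving this renewal equation as in \cite{BDHM}, we get
\[
\lambda_t^\ell=\nu_\ell G(t)+\int_{[0,t)\times\X}\Psi(t-s)\ell(y)\,\tilde N(\dd s,\dd y).
\]
So $\E\Lambda_t\asymp G(t)$. By (i), the variance of $\lambda_t^\ell$ is at most $C\int_0^t\Psi(t-s)^2G(s)\,\dd s\leq CG(t)^2$. The second claim of (ii) follows by splitting $N$ into $\tilde N$ and its compensator, and applying Minkowski's inequality to the latter.

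\emph{Step 3}. We use the cluster representation \cite{BLM24,HO}. By the computation in Step~2, the $\ell$-weighted size at age $t$ of a cluster started at $x$ equals $\ell(x)G(t)$ plus a centered term with variance at most $C\int_0^tG(t-s)^2\Psi(s)\,\dd s$. By (i), $\Psi\leq CG$, and hence $G\leq C(1+\bar G)$. Using (i) again, the size $n_t$ of the cluster satisfies
\[
\E n_t\asymp G(t),\qquad\E n_t^2\leq CG(t)(1+\bar G(t)).
\]
For $Y\geq0$, Cauchy--Schwarz gives $\E[1-e^{-Y}]\geq\E[Y/(1+Y)]\geq(\E Y)^2/(\E Y+\E Y^2)$. The Laplace functional of the Poisson process of clusters thus yields, for $u>0$,
\[
-\log\E e^{-uN_t}\geq c\int_0^t\frac{uG(s)}{1+u+u\bar G(s)}\,\dd s=c\log\frac{1+u+u\bar G(t)}{1+u}.
\]
Take $u=K/\bar G(t)$. Markov's inequality and $\bar G(t)\geq t$ give (iii).
\end{proof}

\subsection*{Residual bounds and elimination}
\begin{proof}[Proof of Proposition~\ref{prop res}]
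We first reduce to a deterministic discount rate. We then bound the contrast at the true parameter and construct $D$. Write $g_T:=g(T)$, and note that $g_T\geq c$.

\emph{Step 1: The discount rate}. By Lemma~\ref{lem growth}(i),
\[
\bar G(T)\asymp g_T\int_{T/2}^Te^{\alpha t}\,\dd t\asymp e^{\alpha T/2}\bar G(T/2).
\]
By parts (ii) and (iii), $\log((1+N_t)/\bar G(t))=O_\PP(1)$ for $t=T/2$ and $t=T$. Hence $T|\hat a-\alpha|=O_\PP(1)$. Since $\hat a$ is a multiple of $2/T$, a union bound over boundedly many values lets us fix $a\geq0$ with $T|a-\alpha|$ bounded. Constants may depend on this bound. In particular, $e^{-at}G(t)\leq Cg_T$ on $[0,T]$.

\emph{Step 2: The contrast at the true parameter}. For $k\in\KK$ we have $k(t)^2\leq2\int_t^\infty|k\,\partial k|\leq(1+t)^{-4}\|k\|_\KK^2$. So $k(t)=\langle k,\kappa(t)\rangle_\KK$ with $\|\kappa(t)\|_\KK\leq(1+t)^{-2}$. Since $\int k=0$, also $\|\int_0^t\kappa\|_\KK\leq(1+t)^{-1}$. The true residual $X_t^k(W,h)$ is the contraction with $k$ of
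\[
Z_t+\Big(\int_0^t\kappa\Big)\otimes\nu\in\KK\otimes\HH,\qquad Z_t:=\int_{[0,t)\times\X}\kappa(t-s)\otimes\delta_x\,\tilde N(\dd s,\dd x).
\]
We may therefore bound the supremum in \eqref{contrast} by the norm in $(\KK\otimes\HH)^{\otimes2}$. By \eqref{norms}, $e^{-at}\E\|Z_t\|^2\leq CM^dg_T$. The terms containing $\nu$ thus have expected norm at most $C(M^dg_T)^{1/2}\log T$.

By integration by parts and Fubini's theorem, $\int_0^Te^{-at}Z_t\otimes Z_t\,\dd t$ is the sum of a diagonal term and two off-diagonal terms. Up to the order of the factors, the diagonal term is
\[
\int_{[0,T]\times\X}e^{-as}\Big(\int_0^{T-s}e^{-at}\kappa(t)\otimes\kappa(t)\,\dd t\Big)\otimes\delta_x\otimes\delta_x\,N(\dd s,\dd x).
\]
Replacing $T-s$ by $\infty$ gives the centering in \eqref{contrast}, with an expected error of at most $CM^dg_T$.

Each off-diagonal term has the form $\int_{[0,T]\times\X}e^{-as/2}\delta_x\otimes J_s\,\tilde N(\dd s,\dd x)$, where
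\begin{align*}
J_s&:=\int_{[0,s)\times\X}e^{-au/2}\,\varkappa(s,u)\otimes\delta_y\,\tilde N(\dd u,\dd y),\\
\varkappa(s,u)&:=\int_s^Te^{-a(2t-s-u)/2}\kappa(t-s)\otimes\kappa(t-u)\,\dd t .
\end{align*}
Here $\|\varkappa(s,u)\|\leq(1+s-u)^{-2}$. The Burkholder--Davis--Gundy inequality in Hilbert space \cite{MR} bounds the fourth moment of a martingale by a universal multiple of the second moment of its quadratic variation. With Lemma~\ref{lem growth}(ii), this gives
\[
\E\|J_s\|^4\leq CM^{2d}\,\E\Big(\int_0^s(1+s-u)^{-4}e^{-au}\,\dd N_u\Big)^2\leq CM^{2d}g_T^2 .
\]
By Cauchy--Schwarz, the second moment of an off-diagonal term is at most
\[
CM^d\int_0^Te^{-as}\,\E\big[\Lambda_s\|J_s\|^2\big]\,\dd s\leq CM^{2d}g_T^2T .
\]
With $V:=Tg_T$, we conclude that $\E\,\mathcal C(W,h)\leq CV\varepsilon_T$.

\emph{Step 3: The function $D$}. Put $\mathcal D(x):=\int_0^Te^{-at}\lambda(t,x)\,\dd t$ and $D:=\mathcal D/V$. Since $\|\lambda(t,\cdot)\|_{C^\beta}\leq C\Lambda_t$, we have $\E\|D\|_{C^\beta}\leq C$. With $\bar N$ as in Section~\ref{sec exp}, the martingale isometry gives
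\begin{equation}\label{isom}
\E\|\widehat D-\mathcal D\|_M^2\leq CM^{2d}V,\qquad\E\|\bar N-\mathcal D\|_M^2\leq CM^dV,\qquad\E\|\bar N-\mathcal D\|^2_{H^{-\sigma}}\leq CV,
\end{equation}
where $\mathcal D$ is a multiplication operator in the first bound. That bound, Step~2 and $\mathcal C(\hat W,\hat h)\leq\mathcal C(W,h)$ imply \eqref{white}.

It remains to bound $D$ from below. Integrating \eqref{model}, we obtain
\begin{equation}\label{Deq}
\mathcal D=\nu\int_0^Te^{-at}\,\dd t+\LL h(a)W\bar N-W\Xi .
\end{equation}
Here $\Xi$ is a positive measure with mass at most $C\int_0^Te^{-as}(1+T-s)^{-3}\,\dd N_s=O_\PP(g_T)$. The operator $W$ is bounded from $H^{-\sigma}$ to $L^\infty$, and $\LL h(a)\geq c$. Hence $D\geq c\,WD-O_\PP(T^{-1/2})$ uniformly on $\X$. Iterating $n_0$ times and using \eqref{isom} again, we find
\[
D\geq c\,\bar N(\X)/V-O_\PP(T^{-1/2}).
\]
Let $\varpi$ be the measure $e^{-aT}\delta_T+ae^{-at}\dd t$ on $[T/2,T]$. Integration by parts gives
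\[
\bar N(\X)\geq\int N_t\,\varpi(\dd t),\qquad\int\bar G\,\dd\varpi\geq\int_{T/2}^Te^{-at}G(t)\,\dd t\geq cV .
\]
By Lemma~\ref{lem growth}(iii) and Markov's inequality, the set $\{t:N_t>\bar G(t)/K\}$ carries at least half of the measure $\bar G\,\dd\varpi$ with probability at least $1-2e(1/K+2/T)^c$. On this event $\bar N(\X)/V\geq c/K$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop elim}]
\emph{Step 1: Bounded operations}. The dual norm of $\|\cdot\|_M$ is equivalent to $\|f\|_2+M^{-\sigma}\|f\|_{H^\sigma}$, uniformly in $M$. So an operator whose transpose is bounded on $L^2$ and on $H^\sigma$ is bounded on $\HH$, uniformly in $M$. This applies to $W$ and $W^\top$, which map $L^2$ to $H^\sigma$. It also applies to $D^{-1}$, since $H^\sigma$ is an algebra. Multiplication of a kernel by these operators, on either side, is therefore bounded for $\|\cdot\|_M$.

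A right shift by $t$ has norm at most $(1+t)^2$ on $\KK$. Hence $\|k*h^{*j}\|_\KK\leq C(1+j)^2\|k\|_\KK$.

Carleman's inequalities \cite[Section~XI.6]{DS} state that $\fd(z)$ and $B(z):=\fd(z)(I-zW)^{-1}$ are entire functions of $z\in\mathbb C$, with $\fd(0)=1$, and that both $|\fd(z)|$ and the operator norm of $B(z)$ on $L^2$ are at most $\exp\{(1+|z|^2\|W\|_2^2)/2\}$. Write $\fd(z)=\sum\fd_jz^j$ and $B(z)=\sum B_jz^j$. The coefficients are real, and with $B_{-1}:=0$,
\begin{equation}\label{rec}
B_j=\fd_jI+B_{j-1}W=\fd_jI+WB_{j-1}.
\end{equation}
By Cauchy's estimates, $|\fd_j|$ and the norm of $B_j$ on $L^2$ are at most $C2^{-j}$. By \eqref{rec}, the same bound holds for $B_j^\top$ on $H^\sigma$, and hence for $B_j$ on $\HH$.

\emph{Step 2: Removing the growing modes}. Let $\varpi:=\sum_j\fd_jh^{*j}$ and $\varpi':=\sum_j\fd'_jh'^{*j}$. By \eqref{rec}, for $k\in\KK$,
\[
Y_t^{k*\varpi*\varpi'}=\sum_jB_j\,X_t^{k*\varpi'*h^{*j}}(W,h)=\sum_jB'_j\,X_t^{k*\varpi*h'^{*j}}(W',h'),
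\]
and both series converge absolutely. We use each series to compute
\[
V^{-1}\int_0^Te^{-at}\,Y_t^{k_1*\varpi*\varpi'}\otimes Y_t^{k_2*\varpi*\varpi'}\,\dd t,
\]
applying \eqref{white} term by term. By Step~1, the errors are summable. Plancherel's identity reads $2\pi\langle k_1,k_2\rangle_a=\int\LL k_1(\zeta)\overline{\LL k_2(\zeta)}\,\dd\omega$. Subtracting the two results therefore gives
\begin{equation}\label{Sigma}
\Big\|\int\LL k_1\,\overline{\LL k_2}\,(\Sigma-\Sigma')\,\dd\omega\Big\|_M\leq C\varepsilon_T\|k_1\|_\KK\|k_2\|_\KK,
\end{equation}
where $\Sigma:=|\fd'(z')|^2B(z)DB(\bar z)^\top$ and $\Sigma':=|\fd(z)|^2B'(z')DB'(\bar z')^\top$.

\emph{Step 3: Inversion}. We have $\Sigma\Pi=\Pi'\Sigma'=|p|^2I$, and so
\[
\Pi'(\Sigma-\Sigma')\Pi=|p|^2(\Pi'-\Pi).
\]
Expand $\Pi$ and $\Pi'$ on the left into monomials in $z,z',\bar z,\bar z'$. A factor $z$ or $z'$ amounts to convolving $k_1$ with $h$ or $h'$, and a conjugate factor does the same to $k_2$. The operator coefficients are bounded by Step~1. Thus \eqref{Sigma} implies \eqref{spec} with $\|\cdot\|_M$ in place of $\|\cdot\|_2$.

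Finally, the integral in \eqref{spec} is a linear combination of $D^{-1}W$, $W^\top D^{-1}$, $W^\top D^{-1}W$ and their primed versions, with coefficients of order $\|k_1\|_\KK\|k_2\|_\KK$. These kernels are bounded in $C^\beta$, so \eqref{norms} gives the claim.
\end{proof}

\section*{Appendix B: Relegated proofs of Sections~\ref{sec rates}--\ref{sec exp}}
The three upper bounds share one reduction. By Propositions~\ref{prop res} and~\ref{prop elim}, it suffices to show that \eqref{Dbounds} and \eqref{spec} force $\tau\leq C\varepsilon$, where $\tau$ is the relevant distance between $W$ and $W'$. If this fails, there is a sequence of instances with $\varepsilon_n/\tau_n\to0$. We pass to subsequences freely. By compactness, we may assume that $a_n$ converges, that $W_n,W_n',D_n$ converge uniformly, and that $h_n,h_n'$ converge in $L^1$. Limits are written without an index. Since $\det_2$ is continuous in the Hilbert--Schmidt norm, $p_n\to p$ uniformly in $\omega$.

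As a function of $\zeta$, the limit $p$ is bounded and analytic in the right half-plane, continuous up to its boundary, and tends to one as $\zeta\to+\infty$. By the boundary uniqueness theorem for bounded analytic functions, $p\neq0$ for almost every $\omega$, also when $a=0$. We use the filter $k_\star(t):=(t-t^2/2)e^{-t}\in\KK$, for which $\LL k_\star(\zeta)=\zeta/(1+\zeta)^3$. We begin with the simplest case.

\begin{proof}[Proof of Theorem~\ref{thm known}]
Let $\Delta:=D^{-1}(W-W')$ and $\tau:=\|\Delta\|_2\asymp\|W-W'\|_2$. Since $z'=z$,
\begin{equation}\label{three}
\Pi'-\Pi=z\Delta+\bar z\Delta^\top-|z|^2(W^\top\Delta+\Delta^\top W').
\end{equation}
Apply \eqref{spec} with $k_1,k_2\in\{k_\star,k_\star*h\}$. This bounds by $C\varepsilon$ the inner products of \eqref{three} with $z$, $\bar z$ and $|z|^2$ in $L^2(|p\,\LL k_\star|^2\dd\omega)$. Along the sequence, the Gram matrices of these three functions converge. If the limit is invertible, then $\tau_n\leq C\varepsilon_n$, a contradiction.

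Suppose then that $z,\bar z,|z|^2$ are linearly dependent in the limit. With $\psi:=e^{-at/2}h$, so are $\psi$, $\check\psi$ and $\check\psi*\psi$. The first two live on opposite half-lines, so $\check\psi*\psi$ is proportional to $\psi$ on $(0,\infty)$. Equivalently, if $\xi_1,\xi_2$ are independent with density proportional to $\psi$, then $|\xi_1-\xi_2|$ has the law of $\xi_1$. By the theorem of Puri and Rubin \cite{PR}, the exponential laws are the only absolutely continuous laws with this property. So $h$ is exponential, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm unknown}]
We rewrite \eqref{spec} in the time domain and remove the weight $|p|^2$. We then compare the two parameters at the right end of the support and at the origin.

\emph{Step 1: Normalization}. Let $m:=\iint W(x,y)/D(x)\,\dd x\,\dd y\asymp1$, and put
\[
A:=D^{-1}W/m,\qquad Q:=A^\top DA,\qquad\psi:=me^{-at/2}h,\qquad r:=\check\psi*\psi .
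\]
Define the primed quantities likewise. Then $\Pi=D^{-1}-\FF f$, where $f:=A\psi+A^\top\check\psi-Qr$ is supported in $[-b,b]$. Take $\tau:=\|A-A'\|_2$. Since $W^\circ=DA/\iint DA$, we have $\|W^\circ-W'^\circ\|_2\leq C\tau$.

Write $A=A'+\tau E$ and $Q=Q'+\tau F$. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\X^2)$,
\[
\|E\|_2=1,\qquad\|F\|_2\leq C,\qquad\langle1,A'\rangle=1,\qquad\langle1,E\rangle=0 .
\]
Put $u:=\psi'-\psi$ and $v:=r'-r=\check u*\psi'+\check\psi*u$. Then
\begin{equation}\label{ff}
f'-f=A'u+A'^\top\check u-Q'v-\tau(E\psi+E^\top\check\psi-Fr).
\end{equation}

\emph{Step 2: Removing the weight}. We claim that, for every bounded sequence $(L_n)$ in $L^2(\X^2)$, the scalar functions $\chi_n:=\langle L_n,f_n'-f_n\rangle$ satisfy
\begin{equation}\label{claim}
\|\chi_n\|_{H^{-3}(\R)}=o(\tau_n).
\end{equation}
Let $\phi\in H^3(\R)$ be supported in $[-b_1,b_1]$. Define
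\[
k_\phi(t):=e^{a(t+b_1)/2}\big((1+a/2-\partial)^2\phi\big)(t-b_1),\qquad k_1:=k_\phi-k_\phi*(e^{-t}\mathbf 1_{t\geq0}),\qquad k_2:=k_\star(\cdot-b_1).
\]
Then $k_1,k_2\in\KK$, $\|k_1\|_\KK\leq C_{b_1}\|\phi\|_{H^3}$, and $\LL k_1\overline{\LL k_2}=|\zeta/(1+\zeta)|^2\FF\phi$. With $w:=|p\,\zeta/(1+\zeta)|^2$, inequality \eqref{spec} becomes
\begin{equation}\label{weighted}
\Big|\int\FF\phi\;w_n\,\FF\chi_n\,\dd\omega\Big|\leq C_{b_1}\varepsilon_n\|\phi\|_{H^3}.
\end{equation}
Here $w_n\to w$ uniformly, and $w(\omega)\to1$ as $|\omega|\to\infty$ by the Riemann--Lebesgue lemma.

Suppose that \eqref{claim} fails. Along a subsequence, $\varepsilon_n=o(\|\chi_n\|_{H^{-3}})$, and $\tilde\chi_n:=\chi_n/\|\chi_n\|_{H^{-3}}$ converges weakly to some $\chi$. The supports lie in $[-b,b]$, so $\FF\chi$ is entire and $\FF\tilde\chi_n\to\FF\chi$ locally uniformly. By \eqref{weighted}, $w\,\FF\chi=0$, and hence $\chi=0$. It follows that $(w_n-1)\FF\tilde\chi_n\to0$ in $L^2((1+\omega^2)^{-3}\dd\omega)$.

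Now \eqref{weighted} shows that $\tilde\chi_n\to0$ uniformly on the test functions in the unit ball of $H^3$ that are supported in $[-b-1,b+1]$. Multiplying general test functions by a fixed cutoff gives $\|\tilde\chi_n\|_{H^{-3}}\to0$, which is absurd. This proves \eqref{claim}.

\emph{Step 3: Two scalar equations}. We apply \eqref{claim} to \eqref{ff}, once with the constant function $1$ and once with $L_n:=E_n-\langle E_n,A_n'\rangle1$. Note that $\langle L_n,A_n'\rangle=0$ and $\langle L_n,E_n\rangle=1$. The numbers $q_n:=\langle1,Q_n'\rangle$ and $\gamma_n:=-\langle L_n,Q'_n\rangle$ are bounded. Put
\[
U_n:=\gamma_nu_n/\tau_n,\qquad V_n:=\gamma_nv_n/\tau_n=\check U_n*\psi_n'+\check\psi_n*U_n .
\]
Along a subsequence, $q_n\to q$, and there are constants $c_1,c_2$ such that
\begin{align}
U_n+\check U_n-q_nV_n&\to c_1r&&\text{in }H^{-3}(\R),\label{eq1}\\
V_n&\to\psi+c_2r&&\text{in }H^{-3}(0,\infty).\label{eq2}
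\end{align}
Here $H^{-3}(0,\infty)$ is the dual of $H_0^3(0,\infty)$. In this space, $U_n$ therefore converges to the bounded function $U^0:=(q\psi+(c_1+qc_2)r)\mathbf1_{(0,\infty)}$.

The function $U_n-U^0$ is supported in $[0,b]$. Moreover, $H_0^3(0,\infty)$ is the subspace of $H^3(0,\infty)$ on which $\phi(0)$, $\partial\phi(0)$ and $\partial^2\phi(0)$ vanish. Hence there are polynomials $P_n$ of degree at most two such that
\[
U_n=U^0+P_n(\partial)\delta_0+o(1)\qquad\text{in }H^{-3}(\R).
\]
Inserting this in the formula for $V_n$ and using \eqref{eq2}, we obtain
\begin{equation}\label{eq3}
P_n(-\partial)\psi_n'\to\psi+c_2r-\check U^0*\psi'-\check\psi*U^0\qquad\text{in }H^{-3}(0,\infty).
\end{equation}
If the coefficients of $P_n$ were unbounded, normalizing would give $P(-\partial)\psi'=0$ on $(0,\infty)$ for some $P\neq0$. Then $\psi'$ would be analytic there, which is impossible because it is nonzero and has bounded support. So we may assume that $P_n\to P$.

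\emph{Step 4: The two ends of the support}. Write $m_s(\phi):=\int e^{st}|\phi(t)|\,\dd t$. For bounded $\phi_1,\phi_2$ supported in $[0,b]$,
\[
m_s(\check\phi_1*\phi_2)\leq m_{-s}(\phi_1)m_s(\phi_2)=o(m_s(\phi_2)),\qquad s\to\infty .
\]
In particular, $m_s(r)=o(m_s(\psi))$ and $m_s(U^0)=O(m_s(\psi))$. Choose $t_0>0$ such that $\psi$ has mass beyond $2t_0$. Test the limit of \eqref{eq3} against $e^{st}$ times a fixed smooth cutoff that has compact support in $(0,\infty)$ and equals one on $[t_0,b]$. The cutoff contributes $O(s^2e^{st_0})=o(m_s(\psi))$. Since $\psi,\psi'\geq0$, we get
\begin{equation}\label{eq4}
m_s(\psi)-P(s)\,m_s(\psi')=o\big(m_s(\psi)+m_s(\psi')\big).
\end{equation}

Suppose first that $\psi=\psi'$. Then \eqref{eq4} forces $P\equiv1$. The left-hand side of \eqref{eq1} converges to $2\delta_0$ plus a bounded function, whereas $r$ is bounded. This is a contradiction.

Suppose next that $\psi\neq\psi'$. In $H^{-3}(0,\infty)$, the sequence $u_n$ has a nonzero limit and $U_n$ converges, so $\gamma_n/\tau_n$ is bounded. The functions $U_n$ are then uniformly bounded, and hence $P=0$. Now \eqref{eq4} gives $m_s(\psi)=o(m_s(\psi'))$. The hypotheses are symmetric in the two parameters, so also $m_s(\psi')=o(m_s(\psi))$. This is again a contradiction.
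\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm lower}]
Let $\phi$ be smooth and supported in $(0,1)^d$, with $\int\phi=0$ and $\int\phi^2=1$. Put $m:=2\lceil M\rceil$. Divide $\X$ into $m^d$ cubes, and let $\phi_j(x):=\phi(mx-j)$ be the copy of $\phi$ on cube $j$. Split the cubes into two families $\mathcal I,\mathcal J$ of equal size. For $\xi\in\{0,1\}^{\mathcal I\times\mathcal J}$, define
\[
W_\xi(x,y):=\rho+c_1m^{-\beta}\sum_{i\in\mathcal I,\,j\in\mathcal J}\xi_{ij}\phi_i(x)\phi_j(y).
\]
For small $c_1$, we have $W_\xi\in\mathcal W$ and $W_\xi\geq\rho/2$. The perturbation integrates to zero in each variable, and its square as an operator is zero. So $\iint W_\xi=\rho$, and $\rho$ is the only nonzero eigenvalue.

The total intensity $S_t=1+\rho\sum_{t_k<t}h(t-t_k)$ depends neither on $\xi$ nor on the locations. Hence the event times have the same law for all $\xi$. Given all event times, the locations $x_n$ are drawn successively with densities $\lambda(t_n,\cdot)/S_{t_n}$. These densities are at least $1/2$, and they equal one on the cubes in $\mathcal J$.

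Let $\Delta:=W_\xi-W_{\xi'}$. For each $x$, given the event times, the variables $\Delta(x,x_k)$ are martingale differences with variance $\int\Delta(x,y)^2\,\dd y$. We bound the Kullback--Leibler divergence of each conditional density by its $\chi^2$ divergence. The chain rule gives
\begin{align*}
\mathrm{KL}(\PP_\xi,\PP_{\xi'})&\leq2\,\E_\xi\sum_{t_n\leq T}S_{t_n}^{-2}\int\Big(\sum_{k<n}h(t_n-t_k)\Delta(x,x_k)\Big)^2\dd x\\
&=2\|\Delta\|_2^2\;\E\sum_{t_n\leq T}S_{t_n}^{-2}\sum_{k<n}h(t_n-t_k)^2
\leq\frac{2R}\rho\|\Delta\|_2^2\;\E\sum_{t_n\leq T}\frac1{S_{t_n}}=\frac{2R}\rho\,T\|\Delta\|_2^2 .
\end{align*}
This is at most $Cc_1^2m^{2d}$. By the Varshamov--Gilbert bound, there are $\exp(cm^{2d})$ vectors $\xi$ whose graphons are at mutual distance at least $cc_1m^{-\beta}$. For small $c_1$, Fano's inequality \cite[Theorem~2.5]{Tsybakov} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm exp}(i)]
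On $\mathcal W_\eta$ we have $\alpha\geq\vartheta\eta$, so the first term in \eqref{Deq} is bounded. By \eqref{isom} and \eqref{Deq}, the added term in the contrast is $O_\PP(V\varepsilon_T)$ at the true graphon. Hence Proposition~\ref{prop res} also holds for the new minimizer. Put $\varrho:=1/\LL h(a)=1+a/\vartheta$. Using \eqref{isom} and \eqref{norms}, we may add to the common reduction the hypotheses $W,W'\in\mathcal W_\eta$ and
\begin{equation}\label{first}
\|WD-\varrho D\|_2+\|W'D-\varrho D\|_2\leq\varepsilon,
\end{equation}
where the operators act on the function $D$.

Let $\Delta$ and $\tau$ be as in \eqref{three}. Now $|z|^2=(z+\bar z)/(1+\varrho)$, while $z$ and $\bar z$ remain linearly independent. The Gram argument in the proof of Theorem~\ref{thm known}, applied to these two functions, gives
\begin{equation}\label{sylv}
\Delta-\Delta^\top=O(\varepsilon),\qquad(1+\varrho)\Delta-W^\top\Delta-\Delta W'=O(\varepsilon).
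\end{equation}
By \eqref{first} and \eqref{sylv}, both $\Delta$ and $\Delta^\top$ map the function $D$ to a function of norm $O(\varepsilon)$.

In the limit, $D$ is a positive eigenfunction of both $W$ and $W'$, so $\varrho=\rho(W)=\rho(W')$. Let $P$ be the orthogonal projection onto $D^\perp$, and put $E_n:=P\Delta_nP/\tau_n$. Then $E_n-\Delta_n/\tau_n\to0$, so $\|E_n\|_2\to1$, and
\[
(1+\varrho)E_n-(PW^\top P)E_n-E_n(PW'P)\to0 .
\]
The eigenvalue $\varrho$ is algebraically simple. Hence the spectra of $PW^\top P$ and $PW'P$ have real part at most $(1+\varrho)/2-\eta$. Left and right multiplication commute, so the spectrum of their sum lies in the sum of their spectra and does not contain $1+\varrho$. Therefore $E_n\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm exp}(ii)]
Write $\PP$ and $\PP_v$ for the laws under $W$ and $W_v$. We show that the mixture of the $\PP_v$ is contiguous to $\PP$. The likelihood ratio is of order $e^{\delta T}$, but only on a set of directions $v$ of measure of order $e^{-\delta T}$. By rescaling time, we may take $\vartheta=1$, so that $\alpha=\rho-1$. Since $\rho$ is simple, $\mu<\rho$ and $\int e_{(v)}=0$. In Steps~1 and~2 we fix $v$, write $\mathsf e:=e_{(v)}$, and work under $\PP_v$, with intensity $\lambda_v$.

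\emph{Step 1: The modes}. Put $Z_t(f):=\int_{[0,t]\times\X}e^{-(t-s)}f(x)\,N(\dd s,\dd x)$. If $W_vf=(1+\gamma)f$, then
\begin{equation}\label{mode}
e^{-\gamma t}Z_t(f)=\nu\Big(\int f\Big)\int_0^te^{-\gamma s}\,\dd s+\int_{[0,t]\times\X}e^{-\gamma s}f(x)\,\tilde N(\dd s,\dd x).
\end{equation}
Taking $f=1$ shows that $\E\lambda_v(t,x)\leq Ce^{\alpha t}$. For $f=1$ we have $\gamma=\alpha$, and for $f=\mathsf e^\perp:=-e_1\sin v+e_2\cos v$ we have $\gamma=\alpha/2+\delta$. In both cases the martingale is bounded in $L^2$, so \eqref{mode} converges almost surely.

Both limits are almost surely nonzero. Indeed, a cluster started at $(s,x)$ contributes $e^{-\gamma s}\xi$, where $\xi$ is the limit of an $L^2$-bounded martingale started at $f(x)$. Thus $\xi\neq0$ with positive probability. Condition on the number of immigrants in $[0,n]$, on their variables $\xi$, and on all later clusters. The arrival times in $[0,n]$ are then independent and uniform. So the limit has no atom unless all these $\xi$ vanish, and the probability of that tends to zero as $n\to\infty$.

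In particular, the total intensity $S_t:=\nu+\rho Z_t(1)$ satisfies $S_t\asymp e^{\alpha t}$ almost surely, with random constants. For $U_t:=Z_t(\mathsf e)$ we have $\gamma=\alpha/2-\delta$, and \eqref{mode} gives $\E U_t^2\leq Ce^{\alpha t}$. By Doob's inequality and the Borel--Cantelli lemma, $y_t:=U_t/\sqrt{S_t}$ is almost surely $O(1+t)$.

Let $\epsilon_t(x):=\lambda_v(t,x)/S_{t-}-1$. Since $W_v$ is positive, $1+\epsilon_t$ is bounded above and away from zero. Let $(\mu_j,f_j)$ be the orthonormal eigenpairs of $W_v$ other than $(\rho,1)$, and put $\mu_*:=\max_j\mu_j\in[\mu,\rho)$. Then $S_{t-}\epsilon_t=\sum_j\mu_jZ_{t-}(f_j)f_j$. By \eqref{mode}, $\E Z_t(f_j)^2\leq Ce^{2(\mu_*-1)t}$ uniformly in $j$, and $\sum\mu_j^2<\infty$. Since $\mu_*-1<\alpha$, it follows that
\begin{equation}\label{integrable}
\int_0^\infty(1+y_t^6)\big(\|\epsilon_t\|_2+S_t^{-1/2}\big)\,\dd t<\infty\qquad\text{almost surely.}
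\end{equation}

\emph{Step 2: The likelihood ratio}. We suppress left limits. The intensity under $W$ is $(1+r)\lambda_v$, where $r:=2\delta\,\mathsf e\,U/\lambda_v$, and $1+r$ is bounded above and away from zero. The two total intensities agree. By the likelihood formula for marked point processes \cite[Section~7.3]{DVJ}, the logarithm of $\dd\PP_v/\dd\PP$ on $[0,t]$ is
\[
L_t(v)=-\int_{[0,t]\times\X}\log(1+r)\,\dd N .
\]
We claim that $F_t:=L_t(v)+\delta y_t^2-\delta t$ converges almost surely.

Between events, $\partial U=-U$ and $\partial S=\nu-S$, so $\partial F=-\delta(1+y^2+\nu y^2/S)$. At an event at $x$, the process $U$ jumps by $\mathsf e(x)$ and $S$ jumps by $\rho$. Since $|y|\leq C\sqrt S$ and $2\delta\,\mathsf e\,U/S=r(1+\epsilon)$, the jump of $F$ is
\[
J=-\log(1+r)+\delta\,\frac{2\mathsf eU+\mathsf e^2-\rho y^2}{S+\rho}
=r\epsilon+\frac{r^2}2+\delta\,\frac{\mathsf e^2-\rho y^2}S+O\Big(\frac{1+|y|^3}{S^{3/2}}\Big).
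\]
Using $\int\mathsf e\,\epsilon=(\mu-2\delta)U/S$ and $\int\mathsf e^2=1$, we obtain
\begin{align*}
\int J\lambda_v\,\dd x&=2\delta(\mu-2\delta)y^2+2\delta^2y^2+\delta(1-\rho y^2)+O\big((1+|y|^3)(\|\epsilon\|_2+S^{-1/2})\big),\\
\int J^2\lambda_v\,\dd x&=O\big(y^2\|\epsilon\|_2^2+(1+y^6)/S\big).
\end{align*}
In the drift $\partial F+\int J\lambda_v\,\dd x$, the constants cancel, and the coefficient of $y^2$ is $\delta(2\mu-2\delta-\rho-1)=0$. By \eqref{integrable}, the remaining drift is absolutely integrable, and the martingale part has finite predictable variation. This proves the claim. In particular, $L_T(v)-\delta T$ is almost surely bounded above.

\emph{Step 3: Contiguity}. Let $\mathbf Z_T:=(Z_T(e_1),Z_T(e_2))$, and define
\[
\mathcal G_{T,v}:=\big\{L_T(v)\leq\delta T+K,\quad|Z_T(e_{(v)})|\leq Ke^{\alpha T/2},\quad|\mathbf Z_T|\geq e^{(\alpha/2+\delta)T}/K\big\}.
\]
By Steps~1 and~2, $\lim_{K\to\infty}\limsup_{T\to\infty}\PP_v(\mathcal G_{T,v}^{\mathsf c})=0$ for every $v$. On $\mathcal G_{T,v}$, the cosine of the angle between $\mathbf Z_T$ and $(\cos v,\sin v)$ is at most $K^2e^{-\delta T}$ in absolute value. For a fixed path, the set of such $v$ has measure at most $\pi K^2e^{-\delta T}$. So, for any event $\mathsf A_T$ determined by the data on $[0,T]$, Fubini's theorem gives
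\[
\int_0^\pi\PP_v(\mathsf A_T)\,\dd v\leq\pi K^2e^K\,\PP(\mathsf A_T)+\int_0^\pi\PP_v(\mathcal G_{T,v}^{\mathsf c})\,\dd v .
\]
Letting $T\to\infty$ and then $K\to\infty$, we see that $\PP(\mathsf A_T)\to0$ implies $\int_0^\pi\PP_v(\mathsf A_T)\,\dd v\to0$.

Let $\tilde W_T$ be consistent at $W$, and take $\mathsf A_T:=\{\|\tilde W_T-W\|_2>\delta\}$. By Fatou's lemma, $\liminf_T\PP_v(\mathsf A_T)=0$ for almost every $v$. Since $\|W_v-W\|_2=2\delta$, consistency at $W_v$ would require $\PP_v(\mathsf A_T)\to1$.
\end{proof}

\end{document}
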